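\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Blind routing in two-queue polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One server attends two queues exhaustively and without switch-over times. Arrivals are Poisson, service times are exponential with a common rate, and the load is $\rho$. A customer costs $c$ per time unit in the queue under service and $d$ in the other queue, where $c>d\ge0$. We ask how well the arrivals can be routed by a dispatcher who sees neither the queues nor the server, but remembers her own decisions. No policy has a cost rate below $d\rho/(1-\rho)$, and Bernoulli routing exceeds this bound by an amount of order $(1-\rho)^{-1}$. We prove that, as $\rho\to1$, the smallest excess for a blind dispatcher is of order $(1-\rho)^{-3/4}$, up to logarithmic factors. The lower bound holds even if all arrival times are known in advance. The upper bound is attained by a deterministic periodic sequence, whose existence follows from a probabilistic construction. Hence in heavy traffic no information is asymptotically as good as complete information if $d>0$, and memory reduces the cost by an unbounded factor if $d=0$.\\

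\noindent{\it Keywords:} Customer routing; ensemble control; heavy traffic; open-loop control; polling system; price of forgetting.\\

\noindent{\it 2020 Mathematics subject classification:} Primary 60K25; Secondary 90B22.
\end{abstract}

\section{Introduction}

Polling systems, in which one server divides its time among several queues, are standard models for production lines, communication protocols and traffic signals; see Takagi~\cite{T86} and Borst and Boxma~\cite{BB18}. Most work on their control concerns the server. On the side of the customers, Sharafali et al.~\cite{SC04} optimize a static randomized routing, and Boon et al.~\cite{BW10} analyze arrival rates that depend on the position of the server.

The closest work is that of Adan, Kulkarni, Lee and Lefeber~\cite{AKLL}, whose model we adopt. They route arrivals to two queues, where waiting costs $c$ per time unit in the busy queue (the one being served) and $d$ in the idle queue. The dispatcher knows nothing, or only the position of the server, or the whole state. In the first two scenarios they consider policies that toss the same coin for every customer. For $c>d$, the best of these still leave on average at least half of the customers in the expensive queue.

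A dispatcher who sees nothing can nevertheless count. For parallel queues with their own servers, this observation leads to round robin and to regular sequences, which spread the arrivals as evenly as possible; see Hajek~\cite{H85}, Altman et al.~\cite{AGH00} and Anselmi et al.~\cite{AGN15}. Anselmi and Gaujal~\cite{AG11} call the ratio of the optimal costs without and with memory the price of forgetting, and bound it by two in their setting. Hassin and Ravner~\cite{HR26} use memory for admission to an unobservable queue. We ask what memory is worth in the polling model. To our knowledge this question has not been studied.

One might expect it to be worth little. In heavy traffic the total number of customers changes slowly while the server moves back and forth (Coffman et al.~\cite{CPR95}). To keep the busy queue short, one should feed the idle queue until the busy queue is almost empty, and then feed the busy queue so that the server cannot leave. The right moment to change depends on the total, which is of order $(1-\rho)^{-1}$ and is unknown. It turns out that a single routing sequence can make this moment the same for nearly all values of the total. For $\rho$ close to one we prove the following.
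\begin{enumerate}
\item[i.] Under every blind policy, the mean length of the busy queue is at least a constant times $(1-\rho)^{-3/4}$.
\item[ii.] Some periodic sequence attains this order up to logarithmic factors.
\end{enumerate}

Steering a family of systems with one input is the subject of ensemble control (Li and Khaneja~\cite{LK09}, Zlotnik and Li~\cite{ZL12}), and removing uncertainty without sensors is familiar from robotics (Goldberg~\cite{G93}). We borrow these points of view. Here the input must also be nearly as short as possible, and it must work while the unknown parameter drifts. We achieve this by adding up many small corrections, each meant for one value of the total. As in spread-spectrum communication, they are randomized so that each acts as noise on the other values.

Section~\ref{sec:mod} describes the model and Section~\ref{sec:blind} states the results. The lower bound is proved in Section~\ref{sec:low}. In Section~\ref{sec:frozen} we solve a steering problem for a model in which the total is almost frozen, and in Section~\ref{sec:per} we turn the solution into a periodic policy. Section~\ref{sec:con} concludes.

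\section{Polling Model}\label{sec:mod}

We choose the time unit so that the service rate is $1$ and the Poisson arrival rate is $\rho<1$. Services are generated by an independent Poisson process of rate $1$. Each of its points, called a service point, removes a customer from the busy queue if there is one. Whenever the busy queue is empty and the other is not, the server switches at once.

Let $X(t)$ and $Y(t)$ be the lengths of the busy and the idle queue. The total $Z=X+Y$ is an $M/M/1$ queue length process, whatever the routing. The initial state is forgotten once the system empties, so it does not affect long-run averages. We let $Z(0)$ have the stationary geometric distribution, with all customers in queue~1.

A {\em blind policy} $\pi$ is a random sequence in $\{1,2\}$, giving the queue of each successive arrival, such that this sequence and the arrival process are jointly independent of $Z(0)$ and the service points. It may thus use a clock, randomization and all past and future arrival times. It is {\em periodic} if it repeats a fixed finite word. Put
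\[
L(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T EX(t)\,dt .
\]
Since $cX+dY=dZ+(c-d)X$, the long-run cost rate for $c>d\ge0$ is
\begin{equation}\label{eq:cost}
\frac{d\rho}{1-\rho}+(c-d)L(\pi).
\end{equation}
Throughout, $n=\lfloor1/(1-\rho)\rfloor$ is assumed to be sufficiently large. The letter $C$ denotes a positive absolute constant that may change from line to line.

\section{Blind Routing}\label{sec:blind}

The next theorem is our main result.

\begin{theorem}\label{th:main} {\bf (Optimal Blind Policies)}
There are constants $\varepsilon_0>0$, $\kappa<\infty$ and $\rho_0<1$ such that the following holds for $\rho_0<\rho<1$.
\begin{enumerate}
\item[i.] Every blind policy has $L(\pi)\ge\varepsilon_0n^{3/4}$.
\item[ii.] Some periodic policy has $L(\pi)\le n^{3/4}(\log n)^\kappa$.
\end{enumerate}
\end{theorem}

Using this theorem we can compare the value of information with that of memory.

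\begin{corollary}
Fix $c>d\ge0$ and let $\rho\to1$.
\begin{enumerate}
\item[i.] If $d>0$, the ratio of the optimal blind cost to the optimal cost under complete information tends to $1$.
\item[ii.] The ratio of the optimal Bernoulli cost to the optimal blind cost tends to $(c+d)/(2d)$ if $d>0$, and equals $(1-\rho)^{-1/4+o(1)}$ if $d=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both optimal costs in part i lie between $d\rho/(1-\rho)$ and the cost of the periodic policy, so they equal $(d+o(1))n$. By Theorems 3.1 and 3.2 of \cite{AKLL}, the best Bernoulli policy uses a fair coin and has $L=\rho(2-\rho)/(2(1-\rho))\sim n/2$. Now apply \eqref{eq:cost} and Theorem~\ref{th:main}.
\end{proof}

\begin{remark}{\rm
An idealized example, not used in the proofs, shows how blind synchronization is possible. Suppose that the total is frozen at an unknown value $z\le Jq$, and that all customers start in queue 1. Send blocks of $q$ customers to queues $2,1,2,1,\dots$. A visit of the server ends when the other queue has received $z$ customers. So the $i$th visit ends in block $i(2j-1)$, where $j=\lceil z/q\rceil$. Let $Q$ be the least common multiple of $1,3,\dots,2J-1$. After $Q-1$ blocks the server is at queue 1 with at most $q$ customers, whatever $z$ is. This takes a time exponential in $J$. Theorem~\ref{th:main}.ii requires a far shorter word.
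}\end{remark}

\section{Lower Bound}\label{sec:low}

The idea is that systems with different totals need different numbers of switches to get from one short busy queue to another, and that switches are expensive.

\begin{lemma}\label{lem:couple}
Run two systems over a time interval with the same arrivals, routing and service points. Suppose that they start at the same queue with $X=X'$ and $Z<Z'$, and never become empty. If they make the same positive number of switches, then at the end $X'-X\ge Z'-Z$.
\end{lemma}

\begin{proof}
The difference $Z'-Z$ is constant. Let $N$ and $N'$ count the switches. The first switch is simultaneous and leaves $Y=Y'=0$. From then on, either $N>N'$, or $N=N'$ and $Y\ge Y'$. Indeed, while the second alternative holds, $Y-Y'$ is constant and
\[
X'-X=(Z'-Z)+(Y-Y')\ge Z'-Z>0,
\]
so the smaller system switches first. When $N'$ catches up with $N$ we have $Y'=0$, and the second alternative holds again. The display gives the claim.
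\end{proof}

Fix a blind policy and write $L=L(\pi)$. For events $G_t$ put
\[
\bar P(G_t)=\limsup_{T\to\infty}\frac1T\int_{n^2}^TP(G_t)\,dt.
\]
Let $\Omega_t$ be the event that $Z\ge n$ throughout $[t-n^2,t+n^2]$, and let $\tau_t$ be the time from $t$ to the next switch.

\begin{lemma}\label{lem:scale}
For $0<h\le n^2/2$, $q\ge\sqrt h$ and $R>0$,
\[
\bar P(\Omega_t,\ h<\tau_t\le2h)\le\frac{2L}q+\frac{2Lh}{n^2R}+\frac{4Rq^2}{n\sqrt h}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, the first term accounts for the event that $X(t+h)>q$ or $X(t+2h)>q$.

Call a switch large if it leaves $X\ge n$. Between two large switches, $X$ steps down from each of the values $n,\dots,1$. The sum of $X(s-)$ over the service points $s\le T$ has mean $\int_0^TEX(s)\,ds$. Hence large switches have long-run rate at most $2L/n^2$. The second term therefore accounts for the event that $\Omega_t$ occurs with more than $R$ switches in $(t+h,t+2h]$.

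On the remaining event, fix the busy queue at time $t+h$, its length $x\in[1,q]$, and the number $N\in[1,R]$ of switches in $(t+h,t+2h]$. There are at most $2qR$ choices. Condition on $Z(0)$, the arrivals, the routing, and the service points outside $(t-n^2,t+h]$. Let $D_1$ and $D_2$ count the service points in $(t-n^2,t]$ and $(t,t+h]$.

Since $X(t+2h)\le q$, Lemma~\ref{lem:couple} confines $Z(t+h)$ to a known interval of length $q$. On $\Omega_t$ every service point removes a customer, so $D_1+D_2$ lies in a known interval $I$ of length $q$. Moreover, as there is no switch in $(t,t+h]$, the equation $X(t+h)=x$ determines $D_2$ from $X(t)$. But $D_2$ is independent of $(D_1,X(t))$. The conditional probability is thus at most
\[
\sum_jP(D_1=j)\max_{i\in I-j}P(D_2=i)\le\frac1n\Big(1+\frac q{\sqrt h}\Big)\le\frac{2q}{n\sqrt h}.
\]
Here we used that the Poisson probabilities with mean $s$ are unimodal and at most $s^{-1/2}$. Multiplying by $2qR$ gives the third term.
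\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.i]
We may assume $L\le n^{3/4}$. Also $L\ge\rho\ge\frac12$, since $X\ge1$ whenever $Z\ge1$. Over a time $2n^2$, the walk that counts arrivals minus service points has mean at least $-2n$ and variance at most $4n^2$. Kolmogorov's inequality gives
\[
P(\Omega_t)\ge\tfrac34P(Z(t-n^2)\ge7n)\ge e^{-8}.
\]
Fix a small $\delta>0$ and let $H=(L/\delta)^2$, so that $H\le n^2$. For $j\ge1$ apply Lemma~\ref{lem:scale} with $h=2^{-j}H$, $q=2^{j/8}L/\delta$ and $R=qh/n^2$. The bound becomes $4\cdot2^{-j/8}(\delta+L^4\delta^{-4}n^{-3})$. Summing over $j$,
\[
\bar P(\Omega_t,\ \tau_t\le H)\le C\delta+\frac{CL^4}{\delta^4n^3}.
\]
If $\tau_t>H$, then $Y$ does not decrease on $[t,t+H]$, so $Z\ge Z(t)-X(t)$ there. On $\Omega_t$ this requires either that $X(t)>L/\sqrt\delta$, or that the walk stays at or above $-L/\sqrt\delta$ for a time $H$. The first event has $\bar P\le\sqrt\delta$. The second has probability at most $C\sqrt\delta$, by comparison with the symmetric walk and the reflection principle. Altogether
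\[
e^{-8}\le C\sqrt\delta+\frac{CL^4}{\delta^4n^3},
\]
and a sufficiently small $\delta$ gives the result.
\end{proof}

\section{Frozen Model}\label{sec:frozen}

Draw a routing word as a path in the plane, where $u$ counts the customers sent to queue 2 and $v$ those sent to queue 1. Queue 2 is empty when a visit to queue 1 starts, and it holds all customers when the visit ends. So $u$ advances during the visit by the total at its end. The same holds for $v$ during a visit to queue 2. If the path is a curve $v=f(u)$ and the total is frozen at $z$, then the values of $u$ at the ends of the visits to queue 1 are iterates of
\[
T_z(x)=f^{-1}(f(x)+z)+z.
\]
This map is increasing in $x$ and in $z$. To allow the total to drift, we call $(x_j)_{j\ge0}$ an {\em $m$-orbit} if
\[
T_{m-0.6}(x_j)\le x_{j+1}\le T_{m+0.6}(x_j)\quad\text{for all }j.
\]
One unit will correspond to $n^{3/4}$ customers. Put
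\[
\ell=(\log n)^2,\quad a=\ell^6,\quad A=\ell^{20},\quad W=A^6,\quad K=\lceil A^{24}\rceil,\quad b=A^{26}.
\]
A {\em class} is an integer $m$ with $n^{1/8}\le m\le M$, where $M=n^{1/4}\ell$. The six parameters above are negligible compared with any class. An event holds {\em with high probability} (whp) if it fails with probability at most $e^{-\ell/C}$. This is preserved under intersections of $n^C$ events.

\begin{theorem}\label{th:park} {\bf (Synchronizing Curve)}
There are a random increasing bijection $f$ of $\mathbb R$ and random intervals $J_m$, one for each class, with the following properties.
\begin{enumerate}
\item[i.] $|f(u)-u|\le2A$ for all $u$, and $f$ and $f^{-1}$ are $2$-Lipschitz.
\item[ii.] $J_m$ has length at least $2m-K-6$. Its left endpoint $g_m$ is uniform on a fixed interval $[\bar g_m,\bar g_m+l_m]\subset[-6m^2,-m^2/2]$ with $m/40\le l_m\le m/4$, and is independent of the restriction of $f$ to $(-\infty,\bar g_m+m/2]$.
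\item[iii.] Whp, for every class $m$, every $m$-orbit that starts in $J_m$ visits $[-b,b]$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Guards}

By monotonicity it suffices to steer two extreme orbits per class. Let the $\omega_m$ be independent and uniform on $[0,\frac1{20}]$. Put $\gamma_m=\frac32$ for even $m$ and $\gamma_m=\frac15$ for odd $m$. Class $m$ has a lower and an upper {\em guard}, whose {\em length} $z$ and {\em slope} $\nu$ are, respectively,
\[
(z,\nu)=(m-0.6,\ m+\omega_m+\gamma_m),\qquad(z,\nu)=(m+0.6,\ m+\omega_m-\gamma_m).
\]
We index the orbit of a guard by the number of steps still to go:
\[
k_m=\Big\lfloor\frac{2m-K}{4\gamma_m}\Big\rfloor,\qquad x(k_m)=-2k_m\nu,\qquad x(k-1)=T_z(x(k)).
\]
Let $J_m$ be the interval between the two starting points. It has length $4k_m\gamma_m$ and $l_m=k_m/10$, which gives the numerical claims in part ii. An $m$-orbit that starts in $J_m$ stays between the two guards. So part iii follows if whp $|x(0)|\le b$ for every guard. We shall keep $x(k)$ close to $-2k\nu$.

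Two guards that are close together cannot be steered separately. The constants are chosen so that such guards drift apart whether or not they are steered. Let $U$ denote the interval with endpoints $z$ and $\nu$.

\begin{lemma}\label{lem:geom}
Consider two different guards, of classes $m$ and $\tilde m$. If $|2j\nu-2\tilde\jmath\tilde\nu|\le7A^4$ for some $K\le j\le k_m$ and $K\le\tilde\jmath\le k_{\tilde m}$, then $m\ne\tilde m$, and $U$ and $\tilde U$ are at distance at least $\frac12$.
\end{lemma}

\begin{proof}
Apart from the $\omega$'s, the four kinds of guards have slopes $0.5$, $0.8$, $1.2$ and $1.5$ modulo $2$. Hence $|\nu-\tilde\nu|\ge\frac14$, which rules out $j=\tilde\jmath$. It follows that
\begin{equation}\label{eq:wrap}
2\tilde\nu-2j|\nu-\tilde\nu|\le7A^4.
\end{equation}
If $m=\tilde m$, the left side is at least $2m-3-4k_m\gamma_m\ge K-3$, a contradiction.

Suppose that $m\neq\tilde m$ and that the distance is less than $\frac12$. We have $U\subset[m-1.5,m+1.55]$ for even $m$ and $U\subset[m-0.6,m+0.6]$ for odd $m$. So the classes are adjacent, or they are consecutive even numbers. In the second case the pair is not the upper guard of the smaller class with the lower guard of the larger, since their distance is $0.8$. In all remaining cases $|\nu-\tilde\nu|\le\frac{11}4$, and by symmetry we may take $m$ even. Then $j\le m/3$, and the left side of \eqref{eq:wrap} is at least $m/6-C$. This is again a contradiction.
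\end{proof}

\subsection{Construction of the Curve}

Let $\xi_t$, $t\in\mathbb Z$, be uniform on $[-A,A]$, independent of each other and of the $\omega$'s. Let $B$ be the piecewise linear interpolation of $B(tW)=\xi_t$, so that $|B|\le A$ and $|B'|\le2A^{-5}$. Let $\mathcal F_t$ be generated by all $\omega$'s and the $\xi_s$ with $s\le t$. We define $f$ by
\begin{equation}\label{eq:f}
f(u)+B(f(u))=u+S(u),
\end{equation}
where $S$ is a smooth function, constructed below, with $|S|\le a/4$ and $|S'|\le\frac14$. These bounds give part i. The function $S$ does the steering, and $B$ supplies fresh randomness at every step.

For each guard put $\theta=A^{-3}$, $\Delta(k_m)=0$ and
\[
\Delta(k-1)=(1-\theta)\Delta(k)+B(-(2k-1)\nu)-B(-2k\nu).
\]
Then $|\Delta|\le2A^4$. The {\em plan}, {\em level} and {\em error} of the guard are
\[
p(k)=-2k\nu+\Delta(k),\qquad r(k)=x(k)+S(x(k)),\qquad e(k)=r(k)-p(k).
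\]
Note that the plan does not depend on $S$.

For $K<k\le k_m$, {\em lap} $k$ is the step from $x(k)$ to $x(k-1)$. It is {\em live} if $|e(j)|\le A\ell^3$ for all $k\le j\le k_m$. For a given lap write
\[
v=f(x(k)),\qquad y=v+z,\qquad u=f^{-1}(y),\qquad x(k-1)=u+z.
\]
Its {\em date} is $t=\lfloor y/W\rfloor$. Its {\em aim} is $y+z$, which is within $2A$ of $x(k-1)$. For a live lap,
\begin{equation}\label{eq:aim}
|y+z-p(k-1)|\le2A\ell^3,\qquad|y+z+2(k-1)\nu|\le3A^4.
\end{equation}
Two different live laps {\em collide} if their dates differ by at most $1$ and their aims by at most $6A$.

Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. The {\em vote} of a live lap with date $t$ is the function
\[
V(s)=\beta\Big\{\psi\Big(\frac{s-x(k-1)}a\Big)-E\Big[\psi\Big(\frac{s-x(k-1)}a\Big)\,\Big|\,\mathcal F_{t-1}\Big]\Big\},
\]
where
\[
\beta=2(\nu-z)-\tfrac1{10}\operatorname{sgn}e(k).
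\]
It is supported within $3A$ of the aim, and
\begin{equation}\label{eq:vote}
|V|+a|V'|\le C,\qquad\int(|V|+a|V'|)\le Ca.
\end{equation}
Let $S_t$ be the sum of the votes cast by laps with date at most $t$, and let $S$ be the sum of all votes cast. A live lap with date $t$ casts its vote unless
\begin{enumerate}
\item[(a)] it collides with another lap, or
\item[(b)] $\sup|S_{t-2}|>a/8$ or $\sup|S'_{t-2}|>\frac18$.
\end{enumerate}

This definition is a recursion on the date. A lap starts about $z$ to the left of $y$, its vote lies about $z$ to the right of $y$, and $z$ is much larger than $W$. Hence, by induction on $t$:
\begin{itemize}
\item the live laps with date at most $t+1$, and their values of $y$ and $e(k)$, are $\mathcal F_{t-1}$-measurable;
\item $S=S_{t-2}$ on $(-\infty,(t+3)W]$;
\item $S_t$, and the endpoints $x(k-1)$ of the live laps with date $t$, are $\mathcal F_{t+1}$-measurable.
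\end{itemize}
In particular, the decision to vote at date $t$ is $\mathcal F_{t-1}$-measurable.

The same induction gives $|S_t|\le a/4$ and $|S_t'|\le\frac14$. Indeed, let $t'\le t$ be the last date of a cast vote whose support contains a given point. By (a), no other cast vote with date $t'-1$ or $t'$ has this property. Now use (b) and \eqref{eq:vote}.

Finally, the laps of class $m$ have $y\ge\bar g_m+m-3A$. So $\omega_m$ is not used in constructing $f$ on $(-\infty,\bar g_m+m/2]$. This completes the proof of part ii.

\subsection{Interference between Guards}

We first show that the plans are well spread out. Let $\mathcal N(s)$ be the set of classes $m$ that have a guard with $|s+2k\nu|\le A^8$ for some integer $k\in[K,3m]$.

\begin{lemma}\label{lem:sparse}
Whp the following statements hold.
\begin{enumerate}
\item[i.] $\theta|\Delta(k)|\le1/\ell$ for all guards and all $k$.
\item[ii.] Every interval of length $5A\ell^3$ contains at most $A\ell^4$ of the points $p(k)$, counted over all guards and all $K\le k\le k_m$.
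\item[iii.] For all real $s,s',z$, there are at most $C\ell^2$ pairs $(m,m')\in\mathcal N(s)\times\mathcal N(s')$ with $m\ne m'$ and $|m'-m-z|\le4W$.
\end{enumerate}
\end{lemma}

\begin{proof}
All relevant points lie in $[-n,n]$. After doubling the interval length and the tolerances, it suffices to treat one fixed interval and one fixed triple of integers $s,s',z$. We have
\[
\Delta(k)=\sum_{j=k+1}^{k_m}(1-\theta)^{j-k-1}\big[B(-(2j-1)\nu)-B(-2j\nu)\big].
\]
Given $\nu$, this is a linear combination of the $\xi$'s whose squared coefficients sum to at most $2/\theta$. By Hoeffding's inequality, whp $\theta|\Delta(k)|\le A\sqrt{\theta\ell}\le1/\ell$. This is part i.

Next condition on $B$. As a function of $\nu$, the same sum has Lipschitz constant at most $8A^{-5}(k/\theta+\theta^{-2})\le k$. Hence $p(k)$ has a density bounded by $20/k$. Since $|p(k)+2km|\le5k$, for each $k$ at most $C$ classes can reach the given interval. The expected count is therefore at most $CA\ell^3\log n=o(A\ell^4)$. The classes are independent, and each contributes at most two points. Chernoff's bound gives part ii.

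For part iii, note that $-2k\nu$ has density at most $10/k$ and lies within $4k$ of $-2km$. For each $m$, at most $C$ values of $k\le3m$ can bring it near $s$. For each $k\ge K$, at most $C$ classes can. So $\mathcal N=\mathcal N(s)\cup\mathcal N(s')$ contains the classes independently, each with probability at most $CA^8/K$, and $E|\mathcal N|\le CA^8\log n$.

Join two different classes if their difference is within $8W$ of $\pm z$. A given class has on average at most $CWA^8/K\le1$ neighbors in $\mathcal N$. The expected number of edges inside $\mathcal N$ is at most $CWA^{16}(\log n)/K\le1$. Let $j=\lceil\ell\rceil$. By independence, the probability that a given class has $j$ neighbors in $\mathcal N$ is at most $1/j!$, and so is the probability that $\mathcal N$ contains $j$ disjoint edges. Outside these events $\mathcal N$ contains at most $2j^2$ edges.
\end{proof}

By \eqref{eq:aim} and part ii, whp at most $A\ell^4$ live laps are aimed into any interval of length $10A$.

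Now consider a live lap with date $t$, and condition on $\mathcal F_{t-1}$. Then $B(y)$ is a convex combination of $\xi_t$ and $\xi_{t+1}$, so it has a unimodal density bounded by $1/A$. By \eqref{eq:f}, $u+S_{t-2}(u)=y+B(y)$. Hence $u$ has conditional density
\begin{equation}\label{eq:dens}
\phi(s)\,(1+S'_{t-2}(s)),
\end{equation}
where $\phi$ is unimodal, bounded by $1/A$ and supported in $[y-2A,y+2A]$. The next lemma shows that the earlier votes average out against this density.

\begin{lemma}\label{lem:field}
Whp rule (b) never applies, and for all dates $t$, all guard lengths $z$ and all intervals $I$ of length at most $4A$,
\[
\Big|\int_IS_t(s)\,ds\Big|+\Big|\int_IS_t(s+z)S_t'(s)\,ds\Big|\le\frac A\ell.
\]
\end{lemma}

\begin{proof}
Freedman's inequality~\cite{F75} states that a martingale started at $0$, with increments bounded by $h$, reaches $x$ while its predictable variance is at most $\sigma^2$ with probability at most $\exp(-x^2/(2\sigma^2+2hx))$. Suppose that $D_t$ is $\mathcal F_{t+1}$-measurable, $|D_t|\le h$ and $E[D_t|\mathcal F_{t-1}]=0$. Treating even and odd dates separately, we find that whp
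\begin{equation}\label{eq:freed}
\sum_tE[D_t^2|\mathcal F_{t-1}]\le\sigma^2\quad\text{implies}\quad\sup_t\Big|\sum_{j\le t}D_j\Big|\le\sigma\sqrt\ell+h\ell.
\end{equation}
Whp at most $A\ell^4$ votes cover any point, and each has two bounded derivatives. So it suffices to treat points and endpoints on a grid of mesh $1/n$, one at a time. Write $V_t=S_t-S_{t-1}$. By (a), at most two of the votes in $V_t$ meet any interval of length $4A$.

Take $D_t=V_t(s)$ or $D_t=aV_t'(s)$. By \eqref{eq:dens}, each vote aimed near $s$ has conditional variance at most $Ca/A$. So \eqref{eq:freed} applies with $h=C$ and $\sigma^2=Ca\ell^4$, and gives the bound $C\ell^{11/2}=o(a)$. Thus (b) never applies.

For $D_t=\int_IV_t$ we use $h=Ca$ and $\sigma^2=Ca^2A\ell^4$. This gives the bound $C\ell^{37/2}=o(A/\ell)$. By \eqref{eq:vote}, the same parameters serve for
\[
D_t=\int_I\big[V_t(s+z)S'_{t-2}(s)+S_{t-2}(s+z)V_t'(s)\big]\,ds.
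\]
The partial sums of this last sequence give the second integral in the lemma, except for pairs of votes whose dates differ by at most $1$. Each such pair contributes at most $C$. If it contributes at all, its values of $y$ differ by at most $2W$ and its aims differ by $z+O(A)$. So its two classes are distinct, and their difference is within $4W$ of $z$. By \eqref{eq:aim} they belong to $\mathcal N(s)$ and $\mathcal N(s+z)$, for any fixed $s\in I$. Lemma~\ref{lem:sparse}.iii leaves at most $C\ell^2$ such pairs, which is negligible.
\end{proof}

We can now compute the motion of a guard. Let $\chi(k)=1$ if lap $k$ votes, and $\chi(k)=0$ otherwise.

\begin{lemma}\label{lem:drift}
Whp every live lap satisfies
\begin{align}
r(k-1)-r(k)&=2z+\beta\chi(k)+\zeta(k)+B(-(2k-1)\nu)-B(-2k\nu)+O(1/\ell),\label{eq:r}\\
e(k-1)-e(k)&=2(z-\nu)+\beta\chi(k)+\zeta(k)+O(1/\ell),\label{eq:e}
\end{align}
where the sum of the $\zeta(k)$ over any $h$ consecutive live laps of a guard is at most $a\sqrt{h\ell}$ in absolute value.
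\end{lemma}

\begin{proof}
By \eqref{eq:f},
\[
r(k-1)-r(k)=2z+B(y)-B(v)+\eta,\qquad\eta=S(u+z)-S(u).
\]
The points $y$ and $v$ are within $3A^4$ of $-(2k-1)\nu$ and $-2k\nu$. Replacing them by these values costs $O(1/A)$.

Let $t$ be the date of the lap, and put $\zeta(k)=\eta-E[\eta|\mathcal F_{t-1}]$, with $\zeta(k)=0$ for laps that are not live. Here $t-1$ is a stopping time, and $\eta$ is known by the corresponding time of the next lap. So the $\zeta(k)$ are martingale differences bounded by $a$. Azuma's inequality gives the bound on their sums.

It remains to compute $E[\eta|\mathcal F_{t-1}]$. Votes with date at least $t+2$ contribute zero, because $u$ is $\mathcal F_{t+1}$-measurable and they are centered. A vote of another lap with date $t-1$, $t$ or $t+1$ cannot cover $u+z$, since that lap would collide with the present one. The lap's own vote contributes $\beta\chi(k)+O(a/A)$. By \eqref{eq:dens}, the earlier votes contribute
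\[
\int\phi(s)\,[S_{t-2}(s+z)-S_{t-2}(s)]\,(1+S'_{t-2}(s))\,ds.
\]
The function $\phi$ is a mixture of indicators of intervals of length at most $4A$, with total weight at most $1/A$. Also $|\int_IS_{t-2}S'_{t-2}|\le a^2$ for every interval $I$. So the integral is $O(1/\ell)$ on the event of Lemma~\ref{lem:field}. This proves \eqref{eq:r}. Subtracting the increment of the plan and using Lemma~\ref{lem:sparse}.i gives \eqref{eq:e}.
\end{proof}

\subsection{Tracking the Plan}

From now on we work on the events of Lemmas~\ref{lem:sparse}--\ref{lem:drift}, and the argument is deterministic. Put $H=\lceil A\ell^3\rceil$.

\begin{lemma}\label{lem:coll}
Among any $H$ or fewer consecutive live laps of a guard, at most $CA\ell^2$ do not vote.
\end{lemma}

\begin{proof}
Only collisions prevent voting. If lap $k$ collides with lap $\tilde k$ of another guard, then by \eqref{eq:aim}
\begin{equation}\label{eq:near}
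|z-\tilde z|\le3W,\qquad|2(k-1)\nu-2(\tilde k-1)\tilde\nu|\le7A^4.
\end{equation}
By Lemma~\ref{lem:geom}, the classes differ, and $U$ and $\tilde U$ are at distance at least $\frac12$.

We first count the other guards involved. Let $k_0=k+i$ be the first lap under consideration, and let $s=-2(k_0-1)\nu$. Then
\[
|s+2(\tilde k-1+i)\tilde\nu|\le7A^4+8HW\le A^8.
\]
So both classes lie in $\mathcal N(s)$. By Lemma~\ref{lem:sparse}.iii with $z=0$, at most $C\ell^2$ other guards are involved.

Now suppose that the same two guards collide again at laps $k-h$ and $\tilde k-\tilde h$, where $1\le h\le H$. By \eqref{eq:near}, $|h\nu-\tilde h\tilde\nu|\le7A^4$. Since $h|\nu-\tilde\nu|\le4HW$, this forces $\tilde h=h$. Sum \eqref{eq:r} over the $h$ laps that follow the first collision, for both guards, and subtract. All these laps are live.

The levels of the two guards differ by $O(A)$ at both ends. By linearity, corresponding arguments of $B$ differ by at most $7A^4$, so the $B$ terms cancel up to $O(1/A)$ per lap. The term $2z+\beta\chi$ is always within $\frac1{10}$ of the interval $2U$. So the difference of these terms has a fixed sign and size at least $\frac45$. Therefore
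\[
h/2\le CA+2a\sqrt{h\ell},
\]
and $h\le CA$, because $a^2\ell\le A$. Each other guard thus prevents at most $CA$ votes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:park}.iii]
Initially $|e(k_m)|\le a$. Suppose that $k\ge K$ is the first index reached with $|e(k)|>A\ell^3$, say with $e(k)>0$. Let $k+h$ be the most recent index with $e(k+h)\le a$. The $h$ laps in between are live, and all but the first start with a positive error. When such a lap votes, $2(z-\nu)+\beta=-\frac1{10}$. Hence \eqref{eq:e} and Lemma~\ref{lem:coll} give
\[
e(k)\le Ca-\frac h{20}+CA\ell^2\Big(1+\frac hH\Big)+a\sqrt{h\ell}\le CA\ell^2,
\]
a contradiction. The case $e(k)<0$ is symmetric.

It follows that $|x(K)+2K\nu|\le3A^4$. By part i, each of the last $K$ steps advances by $2\nu+O(A)$. So $|x(0)|\le CAK\le b$ for every guard.
\end{proof}

\section{Periodic Policy}\label{sec:per}

We return to the polling system. Put $w=n^{3/4}$ and $N=\lceil n^{3/2}/\ell\rceil$. Given the curve $f$ of Theorem~\ref{th:park}, we route a {\em cycle} of $N$ customers in two phases.
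\begin{enumerate}
\item[i.] {\em Synchronizing.} Start at $(u,v)=(u_0,f(u_0))$, where $u_0=-7M^2$. If $v<f(u)$, send the next customer to queue 1 and add $1/w$ to $v$. Otherwise send her to queue 2 and add $1/w$ to $u$. Stop as soon as $u\ge-2b$.
\item[ii.] {\em Holding.} Send the remaining customers of the cycle to queue 1.
\end{enumerate}
Throughout the first phase $|v-f(u)|\le2/w$. This phase involves at most $CwM^2=Cn^{5/4}\ell^2$ customers.

\begin{proof}[Proof of Theorem~\ref{th:main}.ii]
We first use an independent copy of $f$ in every cycle. Let $X_i$ and $Z_i$ be the values seen by the $i$th arrival. The routing is independent of the arrivals and services, so by PASTA $L$ is the long-run average of $EX_i$. We may take $(Z_i)$ stationary, with the geometric distribution.

Consider one cycle. Let $Z_0$ be its initial total, and let $m$ be the integer nearest to $Z_0/w$. We bound the contributions of several events to the average of $EX_i$ over the cycle. By the Cauchy--Schwarz inequality, an event of probability $e^{-\ell/C}$ contributes $o(1)$. The first $Cn^{5/4}\ell^2$ arrivals contribute at most $Cn\cdot n^{5/4}\ell^2/N\le Cw\ell^3$.

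Observed at arrival epochs, the walk of arrivals minus service points has independent increments with geometric tails and mean $O(1/n)$. Since $w^2/N\sim\ell$, Bernstein's maximal inequality shows that whp it moves by less than $w/20$ during the cycle. Also $m\le M$ whp. The event $m<n^{1/8}$ has probability at most $Cn^{-1/8}$, and on it $Z\le2n^{7/8}$ whenever the walk behaves as stated. So it contributes at most $Cw$.

We may thus assume that $m$ is a class, that $|Z/w-m|\le0.55$ throughout the cycle, and that the event of Theorem~\ref{th:park}.iii holds. Let $x_0,\dots,x_j$ be the values of $u$ at the ends of the visits to queue 1 in the first phase. As explained at the start of Section~\ref{sec:frozen},
\[
x_{i+1}=f^{-1}(f(x_i)+z')+z'',\qquad|z'-m|,\ |z''-m|\le0.55+4/w.
\]
So these values form the beginning of an $m$-orbit, with steps $2m+O(A)$. From any state, a visit to queue 1 ends before $u$ has advanced by $2m+CA$. In particular $x_0<\bar g_m$ and $T_m(x_j)\ge-2b-CA$.

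Suppose that the orbit misses $J_m$. Then it has a point in $[g_m-2K,g_m)$. It has at most one point in $[\bar g_m-2K,\bar g_m+l_m]$. This point is determined by the initial state, the arrivals, the service points and the restriction of $f$ to $(-\infty,\bar g_m+m/2]$. Given these, Theorem~\ref{th:park}.ii bounds the probability of a miss by $80K/m$. Since $X\le2mw$, misses contribute at most $CKw$.

Suppose now that the orbit visits $J_m$. Continue it beyond $x_j$ by iterating $T_m$. It then visits $[-b,b]$. Since $x_j<-b$ and $T_m(T_m(x_j))>b$, we must have $|T_m(x_j)|\le b$. So the server returns to queue 1 during the first phase, at a position $u'$ with $|u'+m|\le b+2$. While it stays there, queue 2 holds $w(u-u')$ customers. At the end of the first phase, therefore,
\[
X=Z-w(u-u')\in[\,bw/2,\ 4bw\,].
\]
Queue 2 receives nobody in the holding phase, and $|Z/w-m|\le0.55$. So the server stays, and this inclusion persists until the end of the cycle. Adding all contributions, the average of $EX_i$ over a cycle is at most $Cbw$.

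It remains to remove the randomization. Start with all customers in queue 1 and run $R$ cycles. Some realization of the $R$ curves yields a word for which the average of $EX_i$ is at most $Cbw$. Repeat this word periodically. In each repetition, from the first time that the system is empty, the process agrees with the one started with all customers in queue 1. The expected sum of the $Z_i$ before that time is finite and does not depend on $R$. For large $R$ we obtain
\[
L\le Cbw=Cn^{3/4}(\log n)^{1040},
\]
which proves the claim with $\kappa=1041$.
\end{proof}

\section{Conclusions}\label{sec:con}

For $c>d$, we have determined the excess cost of optimal blind routing in heavy traffic up to logarithmic factors. The exponent has a simple interpretation. A busy queue of length $q$ can be held for a time of order $q^2$. Restoring it blindly means bringing about $n/q$ values of the total into step. This takes about $n/q$ switches, each with a cost of order $n^2$. The resulting cost rate $q+n^3/q^3$ is smallest when $q$ is of order $n^{3/4}$.

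We have not tried to optimize the power of the logarithm. The upper bound is an asymptotic existence result and gives no practical rule at moderate loads. It remains open whether a logarithmic factor is needed at all, and whether an explicit sequence attains the exponent $3/4$. Blind routing with more than two queues, or with switch-over times, is also open.

\end{document}
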